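# Spectral Embeddings of Sliding Windows in Polylogarithmic Time per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular spectrum analysis and related methods embed a time series using the extremal eigenvectors of its lag-covariance matrix. When samples arrive one at a time, the embedding must follow a sliding window of length $N$. Existing methods, including warm-started eigensolvers, spend time at least linear in the matrix dimension on an update. We give a deterministic algorithm that uses $r\cdot\mathrm{polylog}(N/\varepsilon)$ bit operations per sample in the worst case. After every sample it returns the $r$ largest, or smallest, eigenvalues to accuracy $\varepsilon$, with no assumption on the signal or its spectrum. It also returns the embedding of the newest data point and any constant number of prespecified rows of the eigenvector matrix, up to rotation. For these outputs the cost depends only polylogarithmically on the eigenvalue gap. If rows are instead chosen at query time, we achieve about $r\sqrt N$ operations per sample and per query, and show that the exponent $1/2$ is optimal under the online matrix-vector conjecture.

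## 1 Introduction

A standard way to analyze a time series is to cut it into overlapping segments of length $W$ and apply principal component analysis to the $L$ most recent segments. These are the columns of a Hankel *trajectory matrix*, which is determined by the last $N=W+L-1$ samples. Its leading singular subspace underlies singular spectrum analysis (SSA), where it is used for smoothing and forecasting [12] and for detecting changes [17]. Following such a subspace over time is a classical problem in signal processing [7].

### 1.1 Keeping up with a stream

Each new sample changes the $W\times W$ lag-covariance matrix by a matrix of rank two. Direct methods absorb this change into a full eigendecomposition at a cost of at least $W^2$ [5]. Subspace trackers keep only $r$ vectors and typically cost $O(Wr)$ or $O(Wr^2)$ per sample, but they do not reach a prescribed accuracy on arbitrary inputs [2, 23, 26]. Static eigensolvers exploit the Hankel structure through the FFT, at a cost of at least $N\log N$ per call [16]. Recent dynamic algorithms [1] and sliding-window sketches [27] read each update vector, which here has $W$ entries. Sublinear algorithms for Hankel low-rank approximation [15] concern a fixed matrix that is close to a positive semidefinite one.

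Charisopoulos, Benson and Damle [6] analyzed warm-started eigensolvers and applied them to sliding-window SSA. They asked for methods that exploit structure and whose work per update is, ideally, independent of the dimension. Their analysis bounds the number of iterations in terms of an eigenvalue ratio, but each iteration still multiplies by the whole matrix. They also left open how to remove their assumption of spectral decay, how to treat the smallest eigenvalues efficiently, and how to let the dimension change.

For sliding windows an update consists of a single number, so there is no evident reason to pay for the dimension. Indeed, Slock and Maouche [22] used displacement structure and block updates to accelerate recursive least squares for long filters. Eigenproblems present an additional obstacle. Least squares needs the inverse of one matrix, whereas an eigensolver needs inverses at shifts close to the eigenvalues. Those shifts depend on samples that have not yet arrived, and preparing a grid of them costs a factor of order $1/\varepsilon$.

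### 1.2 Our contribution

We show that the spectral embedding of a sliding window can be tracked by a method that:

1. uses $r\cdot\mathrm{polylog}(N/\varepsilon)$ operations per sample, deterministically, in the worst case and without delay;
2. needs no spectral decay, and no gap at all for the eigenvalues;
3. applies to either end of the spectrum; and
4. works in finite precision, with errors that do not accumulate along the stream.

The precise statement is Theorem 3.9. To our knowledge, no sublinear bound was previously known, even for the largest eigenvalue alone. The cost is optimal up to the polylogarithmic factor, since $r$ numbers are reported at each step.

No method this fast can write out whole eigenvectors. Ours reports their inner products with the newest segment and with *probe* vectors chosen in advance. This suffices for online smoothing, forecasting and change detection (Section 4.1). Section 4.2 shows that some such restriction is necessary: assuming the online matrix-vector conjecture, access to arbitrary rows has complexity $N^{1/2\pm o(1)}$.

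Several ingredients are classical. Displacement structure is due to Kailath, Kung and Morf [14], and its use in recursive Schur complements goes back to superfast Toeplitz solvers [4]. Compression and inversion by homotopy follow Pan [18, 19]; see also the bit complexity analysis in [20]. Recursion over time is familiar from online multiplication [11] and from dynamic algorithms that know where updates will occur [10, 21]. Shift-dependent Schur complements and additive eigenvalue counts appear in substructuring [3, 25].

The main new step is Proposition 3.6. We arrange the recursion so that the eigenvalues of the eliminated block can only increase. Then only $O(r)$ poles lie in the range of shifts that any future sample can make relevant. This lets us store the Schur complement *at all of those shifts simultaneously*, and pass that representation down the recursion.

### 1.3 Notation

Matrix norms are spectral norms, and eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. For index sets $E,F$, the corresponding submatrix is $M_{EF}$. We write $\operatorname{Im}X=(X-X^*)/(2\mathrm i)$. Recall that $\operatorname{Im}X\succeq\gamma I$ with $\gamma>0$ implies $\|X^{-1}\|\le1/\gamma$.

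The complex logarithm has argument in $(-\pi/2,3\pi/2)$, and $\operatorname{tr}\log X$ is the sum of the logarithms of the eigenvalues of $X$. Intervals of time indices consist of integers. A *$b$-bit number* is a complex number whose real and imaginary parts have at most $b$ binary digits on each side of the point. Time is measured in bit operations on a random access machine.

## 2 Structured Matrices and Interpolation

This section collects the numerical tools used by the algorithm.

**Displacement structure.** Let $Z$ be the lower shift matrix of order $m$, and put $\nabla X=X-ZXZ^\top$. The *displacement rank* of $X$ is the rank of $\nabla X$. A *generator of length $\beta$* is a factorization $\nabla X=PQ^\top$ with $\beta$ columns. Toeplitz matrices have displacement rank at most two. Since $X=\sum_{j<m}Z^j(\nabla X)(Z^\top)^j$,
$$\tfrac12\|\nabla X\|\le\|X\|\le m\|\nabla X\|.\tag{2.1}$$
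Rectangular matrices are padded with zeros to make them square. In the next three lemmas, the input generators have length at most $\beta$ and $b$-bit entries, and *nearly linear time* means $m(\beta b\log 2m)^{O(1)}$.

**Lemma 2.1** (see [14, 19]). *Generator lengths add under sums, and add with an increase of one under products. Transposing, padding with zeros, and extracting or placing a submatrix indexed by $O(1)$ intervals increase the length by $O(1)$. These operations and the trace can be computed exactly in nearly linear time. Inversion increases the displacement rank by at most two.*

Here multiplication by a vector reduces to $2\beta$ convolutions, and thus to integer multiplication. Products use the identity
$$\nabla(XY)=(\nabla X)Y+ZXZ^\top\nabla Y-ZXee^\top YZ^\top,\tag{2.2}$$
where $e$ is the last coordinate vector. Submatrices are obtained by multiplying by selection matrices, whose displacement rank is at most two per interval.

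We also need the following finite-precision forms of compression and inversion. Their proofs are in Appendix A.

**Lemma 2.2.** *Suppose we are given a generator of $\tilde X$ and $\delta\in[2^{-b},1/2]$ such that $\|\tilde X-X\|\le\delta$, where $X$ has displacement rank at most $\beta_0\le\beta$. In nearly linear time we can compute a generator of length $\beta_0$ for a matrix within $5m\delta$ of $X$. Its entries have $O(\log(m(1+\|X\|)/\delta))$ bits.*

**Lemma 2.3.** *Suppose we are given a generator of $X$, where $\operatorname{Im}X\succeq2^{-b}I$. In nearly linear time we can compute $\operatorname{tr}\log X$ within $2^{-b}$, and a generator of length $\beta+3$ for a matrix within $2^{-b}$ of $X^{-1}$.*

**Interpolation.** We represent functions of the shift by piecewise polynomials.

**Lemma 2.4.** *Let $f$ be a matrix-valued function that is analytic, with norm at most $K$, on the disc $|w-w_0|\le2h$, where $w_0$ is real. Interpolate $f$ at the $p+1$ Chebyshev points of $[w_0-h,w_0+h]$, using values with errors at most $\delta$. The error on that interval is at most $(p+2)(K2^{-p}+\delta)$.*

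*Proof.* By Cauchy's estimates, the Taylor polynomial of degree $p$ has error at most $K2^{-p}$ on the interval. Interpolation reproduces this polynomial, and its Lebesgue constant is at most $1+\frac2\pi\ln(p+1)\le p+1$ [24, Chapter 15]. ∎

## 3 Subspace tracking over a sliding window

We use the following model.

**Assumption 1.** Samples $x_1,x_2,\ldots\in[-1,1]$ arrive one per step, and $x_j=0$ for $j\le0$. The integers $W,L$, a rank $1\le r<W$, an accuracy $\varepsilon\in(0,1/2)$, a sign $\sigma\in\{+1,-1\}$, and probes $g_1,\ldots,g_q\in[-1,1]^W$ are given in advance. Here $0\le q\le N=W+L-1$. Inputs can be read to any requested number of bits.

Vectors in $\mathbb R^W$ are indexed by $0,\ldots,W-1$. Let
$$y_j=(x_j,x_{j-1},\ldots,x_{j-W+1})^\top,$$
and let $y_j^a$ be the same vector with all samples after time $a$ replaced by zero. Listing the newest sample first reverses the rows of the trajectory matrix and makes it Toeplitz. Define
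$$A_t=\sigma\sum_{t-L<j\le t}y_jy_j^\top,\qquad G_t=[\,y_t,\ y_{t+1}^t,\ g_1,\ldots,g_q\,].$$
The sign selects the end of the spectrum. When $\lambda_k(A_t)>\lambda_{k+1}(A_t)$, let $\Pi_k(t)$ be the projector onto the leading $k$-dimensional eigenspace of $A_t$. We want the leading eigenvalues of $A_t$ and the matrices
$$\Gamma_k(t)=G_t^\top\Pi_k(t)G_t,\qquad k\le r.$$
If $U$ is an orthonormal basis of that eigenspace, then $\Gamma_k(t)$ is the Gram matrix of the embedded vectors $U^\top G_t$. It therefore determines them up to the choice of $U$.

From now on, $\tilde O(\cdot)$ hides a factor $((q+1)\log(N/\varepsilon))^{O(1)}$ with an absolute exponent. Fix powers of two $n$ and $\eta$, and set
$$16N^2\le n<32N^2,\qquad \eta\le\frac{\varepsilon^2}{16n^2},\qquad \kappa=\frac n\eta=2^\Lambda,\qquad p=\Lambda^3.\tag{3.1}$$
We take $\eta$ as large as possible subject to $\Lambda$ exceeding a sufficiently large absolute constant. Thus $\Lambda=O(\log(N/\varepsilon))$ and $p+2\le\kappa$.

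### 3.1 Outline of the method

A *system* is a real symmetric matrix $M$, of order and norm at most $n$, together with a partition of its indices into an *interior* $E$ and a *boundary* $B$. The interior will be eliminated. The boundary holds everything that upcoming samples can touch.

For a time $a$ and a horizon $0\le s\le6N$, define
$$T^+(a,s)=(a+s-L,\ a],\qquad T^-(a,s)=(a-L,\ a+s].$$
These are the intersection and the union of the windows at times $a,\ldots,a+s$. Their difference is contained in
$$\mathcal P(a,s)=(a-L,\ a+s-L]\ \cup\ [a,\ a+s+1].$$
The system $\mathcal S(a,s)$ has matrix
$$M=\begin{bmatrix}\sigma\sum_{j\in T^\sigma(a,s)}y_j^a(y_j^a)^\top&Y\\ Y^\top&0\end{bmatrix},\qquad Y=\big[(y_j^a)_{j\in\mathcal P(a,s)},\ g_1,\ldots,g_q\big].\tag{3.2}$$
We call the first $W$ indices *lags* and the others *ports*. The interior consists of the lags $s<i<W$, so the boundary has $O(s+q)$ indices. The system depends only on samples up to time $a$.

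The system $\mathcal S(t,0)$ has leading block $A_t$ and has $Y=G_t$. Moving lag $0$ into its interior gives the *final system* $\mathcal F_t$.

We will compress each system into a *summary* of size $\tilde O(r|B|)$. The summary for one horizon is computed from the summary for twice that horizon, so the expensive summaries are computed rarely. Let $\ell=\lceil\log_2N\rceil$.

> **Algorithm 1** (sliding-window subspace tracking).
>
> For each level $l=0,\ldots,\ell$ and each multiple $a$ of $2^l$, spread the following task evenly over steps $a+1,\ldots,a+2^l$.
>
> - If $l=\ell$, compute a summary of $\mathcal S(a,3\cdot2^l)$ directly from the samples.
> - If $l<\ell$, compute it from the summary of $\mathcal S(a^*,3\cdot2^{l+1})$. Here $a^*$ is the multiple of $2^{l+1}$ with $a-a^*\in\{2\cdot2^l,\,3\cdot2^l\}$.
>
> At the end of step $t$, compute a summary of $\mathcal F_t$ from that of $\mathcal S(t-1,3)$, and read off the output.

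### 3.2 The steps in detail

We first work at a single shift, and then treat all relevant shifts together.

#### 3.2.1 Updates at one shift

For a system and $\operatorname{Im}z>0$, define
$$S(z)=M_{BB}+M_{BE}(zI-M_{EE})^{-1}M_{EB},\qquad \phi(z)=\operatorname{tr}\log(zI-M_{EE}).$$
Then $\operatorname{Im}S(z)\preceq0$. On the line $\operatorname{Im}z=\eta$ we have $\|S(z)\|\le n+n^2/\eta\le\kappa^2$.

We modify systems by four kinds of *moves*, and mark the result with a prime.

- **(M1)** Add a given real symmetric matrix $\Delta$ to $M_{BB}$.
- **(M2)** Delete a set $F\subseteq B$ of indices.
- **(M3)** Move a set $F\subseteq B$ into the interior.
- **(M4)** For $F\subseteq B$ with $M_{FF}=0$, and $\tau=\pm1$, add $\tau M_{:,F}M_{F,:}$ to $M$.

The first two moves leave $\phi$ unchanged and replace $S$ by $S+\Delta$ and $S_{B'B'}$, respectively. The other two can also be carried out without access to the interior.

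**Lemma 3.1.** *For (M3), put $X=zI-S_{FF}$. Then*
$$S'=S_{B'B'}+S_{B'F}X^{-1}S_{FB'},\qquad \phi'=\phi+\operatorname{tr}\log X.$$
*For (M4), put $X=\tau I-S_{FF}$. Then*
$$S'=S+S_{BF}X^{-1}S_{FB},\qquad \phi'=\phi+\operatorname{tr}\log X-|F|\log\tau.$$
*In both cases $\operatorname{Im}X\succeq0$, and $\|X^{-1}\|\le\kappa^2$ when $\operatorname{Im}z=\eta$.*

*Proof.* Let $I_E$ be the coordinate projector onto $E$. Then $S(z)$ is the Schur complement obtained by eliminating $E$ from $M-zI_E$. The sign of $\operatorname{Im}X$ follows from that of $\operatorname{Im}S$.

For (M3), eliminating $E$ and then $F$ gives the formula for $S'$ and shows that $e^{\phi'}=e^\phi\det X$. Also $\operatorname{Im}X\succeq(\operatorname{Im}z)I$, which bounds $X^{-1}$.

For (M4), consider
$$\begin{bmatrix}M-zI_E&M_{:,F}\\ M_{F,:}&-\tau I\end{bmatrix}.$$
Eliminating the last block and then $E$ gives $S'$. Eliminating $E$ first gives $\left[\begin{smallmatrix}S&S_{BF}\\ S_{FB}&-X\end{smallmatrix}\right]$, because $M_{FF}=0$. Comparing the two orders yields the formula for $S'$, together with
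$$\tau^{|F|}e^{\phi'}=e^\phi\det X,\qquad X^{-1}=\tau I+M_{FE}(zI-M'_{EE})^{-1}M_{EF}.$$
Hence $\|X^{-1}\|\le1+n^2/\eta\le\kappa^2$ on the line.

In both cases the spectrum of $X$ lies in the closed upper half-plane and avoids zero, so $\operatorname{tr}\log X$ is continuous in $z$. The two sides of each formula for $\phi'$ therefore differ by a constant in $2\pi\mathrm i\mathbb Z$. Their difference tends to zero as $z\to\mathrm i\infty$, so the constant is zero. ∎

Call a system *structured* if $E$ is an interval of indices and $M$ has displacement rank $O(q+1)$. By Lemma 2.1, every $S(z)$ then has displacement rank $O(q+1)$, however many moves produced the system.

A move between structured systems is *structured* if $F$ is a union of $O(1)$ intervals or, for (M1), if $\Delta$ is supplied within $2^{-p}$ by a generator of length $O(q+1)$ with $O(p)$-bit entries. Approximations to $S(z)$ are always stored as generators with $O(p)$-bit entries.

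**Lemma 3.2.** *Suppose $\mathcal S'$ arises from $\mathcal S$ by $O(1)$ structured moves. There is an absolute constant $c_0$ with the following property. Let $z=\theta+\mathrm i\eta$, where $\theta\in[-2n,2n]$ has $O(p)$ bits, and let $2^{-p}\le\delta\le\kappa^{-c_0-1}$. From $S(z)$ and $\phi(z)$ within $\delta$, we can compute $S'(z)$ and $\phi'(z)$ within $\kappa^{c_0}\delta$ in time $\tilde O(|B|)$.*

*Proof.* It suffices to treat one move, and only (M3) and (M4) need an argument. Round $\delta$ up to a power of two. Let $\tilde X$ be the available approximation to $X$, and put $\hat X=\tilde X+2\mathrm i\delta I$. Then $\operatorname{Im}\hat X\succeq\delta I$ and $\|\hat X-X\|\le3\delta$.

Every matrix on the segment from $X$ to $\hat X$ has positive semidefinite imaginary part and an inverse of norm at most $2\kappa^2$. Differentiating along the segment gives
$$\|\hat X^{-1}-X^{-1}\|\le12\kappa^4\delta,\qquad |\operatorname{tr}\log\hat X-\operatorname{tr}\log X|\le6n\kappa^2\delta.$$
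Apply Lemma 2.3 to $\hat X$, and evaluate the formulas of Lemma 3.1 using Lemma 2.1. All factors have norm $\kappa^{O(1)}$, so the error is $\kappa^{O(1)}\delta$. Finally, Lemma 2.2 restores the generator length and the bit length, at the cost of another factor $5n$ in the error. ∎

#### 3.2.2 Representing all relevant shifts

The imaginary part of $\phi$ gives a smoothed count of the interior eigenvalues above $\theta$:
$$\nu(\theta):=\frac1\pi\operatorname{Im}\phi(\theta+\mathrm i\eta)=\sum_{k=1}^{|E|}\Big(\frac12+\frac1\pi\arctan\frac{\lambda_k(M_{EE})-\theta}{\eta}\Big).\tag{3.3}$$
This function is nonnegative and nonincreasing.

To interpolate efficiently, we must know where the poles can be at resolution $\eta$. Bisection on $\nu$ only guarantees to locate an individual eigenvalue within $O(n\eta)$, because the tails of the other summands interfere. We therefore work with closely spaced quantiles of $\nu$.

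Let $J=8(r+1)$. Points $\xi_1,\ldots,\xi_J\in[-2n,2n)$ are called *markers* if, for every $j$,
$$\nu(\xi_j+\eta)\le\frac j8+\frac1{32},\qquad\text{and either}\quad \xi_j=-2n\quad\text{or}\quad \nu(\xi_j)\ge\frac j8-\frac1{32}.\tag{3.4}$$
Write $\Xi$ for the set of markers and $D=[\xi_J,2n]$ for their *domain*.

**Lemma 3.3.** *For every $\theta\in D$ and every eigenvalue $\lambda$ of $M_{EE}$,*
$$|\theta+\mathrm i\eta-\lambda|\ge\tfrac13\big(\eta+\operatorname{dist}(\theta,\Xi)\big).$$

*Proof.* We claim that $|\theta-\lambda|\ge\operatorname{dist}(\theta,\Xi)-\eta$. This is clear if $\lambda\le\xi_J+\eta$.

Otherwise $\nu(\lambda)\le J/8+1/32$. The summand of (3.3) belonging to $\lambda$ shows that $\nu(\lambda)-\nu(\lambda+\eta)\ge1/4$. Hence the interval
$$\big(\nu(\lambda+\eta)+\tfrac1{32},\ \nu(\lambda)-\tfrac1{32}\big)\subseteq(0,J/8)$$
has length at least $3/16$ and contains some $j/8$ with $1\le j\le J$. The first condition in (3.4) gives $\nu(\xi_j+\eta)<\nu(\lambda)$, so $\xi_j>\lambda-\eta$. The second gives $\xi_j=-2n$ or $\nu(\xi_j)>\nu(\lambda+\eta)$, so $\xi_j<\lambda+\eta$. Thus $\lambda$ is within $\eta$ of a marker, and the claim follows.

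The left side of the asserted inequality is therefore at least both $\eta$ and $\operatorname{dist}(\theta,\Xi)-\eta$. Average these bounds with weights $2/3$ and $1/3$. ∎

The *mesh* is obtained by bisecting $D$ repeatedly until each interval $[w_0-h,w_0+h]$ satisfies $12h\le\eta+\operatorname{dist}(w_0,\Xi)$. Its *nodes* are the $p+1$ Chebyshev points of each interval.

**Lemma 3.4.** *The mesh has $O(r\Lambda)$ intervals. Suppose $S(\theta+\mathrm i\eta)$ and $\phi(\theta+\mathrm i\eta)$ are known within $\delta\ge2^{-p}$ at all nodes. Then their piecewise interpolants have error $\kappa^{O(1)}\delta$ throughout $D$.*

*Proof.* An interval is split only if $h>\eta/12$ and its center is within $12h$ of a marker. So there are $O(\Lambda)$ depths and $O(J)$ splits at each depth.

For a final interval, Lemma 3.3 gives $|w_0+\mathrm i\eta-\lambda|\ge4h$ for every interior eigenvalue $\lambda$. On the disc $|w-w_0|\le2h$ it follows that
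$$|w+\mathrm i\eta-\lambda|\ge\tfrac12|w_0+\mathrm i\eta-\lambda|\ge\eta/2.$$
Both functions therefore continue analytically to this disc, where they are bounded by $\kappa^{O(1)}$. Apply Lemma 2.4. ∎

**Definition 3.5.** A *$\delta$-summary* of a structured system consists of markers and stored values at the mesh nodes, whose interpolants approximate $S(\theta+\mathrm i\eta)$ and $\phi(\theta+\mathrm i\eta)$ within $\delta$ on $D$.

A summary has size $\tilde O(r|B|)$. It can be evaluated at a point of $D$ in time $\tilde O(|B|)$, by locating the mesh interval, combining $p+1$ generators and compressing. We round each node to an $O(p)$-bit point of its interval, and compute interpolation weights to $O(p)$ bits. Both functions are $\kappa^{O(1)}$-Lipschitz on the line, so all of these steps keep the error at $\kappa^{O(1)}\delta$.

#### 3.2.3 Passing a summary to the next system

A summary says nothing about shifts to the left of $\xi_J$. The next result shows that under a monotonicity condition they are never needed.

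**Proposition 3.6.** *Suppose $\mathcal S'$ arises from $\mathcal S$ by $O(1)$ structured moves, and that*
$$E\subseteq E',\qquad M'_{EE}\succeq M_{EE}.\tag{3.5}$$
*There is an absolute constant $c$ such that, for $2^{-p}\le\delta\le\kappa^{-c-1}$, a $\delta$-summary of $\mathcal S$ with $O(p)$-bit markers can be converted into a $\kappa^c\delta$-summary of $\mathcal S'$ in time $\tilde O(r|B|)$. The markers gain $O(\Lambda)$ bits.*

*Proof.* Cauchy interlacing and (3.5) give
$$\lambda_k(M'_{E'E'})\ge\lambda_k(M'_{EE})\ge\lambda_k(M_{EE})\qquad(k\le|E|).$$
Hence $\nu'\ge\nu$ everywhere.

At any $O(p)$-bit point $\theta\in D$, the old summary and Lemma 3.2 let us evaluate $S'(\theta+\mathrm i\eta)$ and $\phi'(\theta+\mathrm i\eta)$ within $\kappa^{O(1)}\delta$, in time $\tilde O(|B|)$. In particular, we can evaluate $\nu'(\theta)$ within $1/32$.

To find $\xi'_j$, maintain a bracket $[\theta_-,\theta_+]$ such that
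$$\nu'(\theta_+)\le\frac j8+\frac1{32},\qquad\text{and either}\quad\theta_-=-2n\quad\text{or}\quad\nu'(\theta_-)\ge\frac j8-\frac1{32}.$$
The old domain is such a bracket. At its right end, $\nu'(2n)\le\eta/\pi$. At its left end, either $\xi_J=-2n$ or $\nu'(\xi_J)\ge\nu(\xi_J)\ge J/8-1/32$.

Evaluate $\nu'$ at the midpoint. Move $\theta_-$ there if the computed value is at least $j/8$, and move $\theta_+$ there otherwise. After $O(\Lambda)$ steps the bracket has length at most $\eta$, and $\xi'_j=\theta_-$ satisfies (3.4).

By construction $D'\subseteq D$, so we can evaluate $S'$ and $\phi'$ at every new node. Lemma 3.4 gives the stated accuracy. In total we use $O(r\Lambda p)$ evaluations. ∎

Condition (3.5) concerns only the first and last systems. The intermediate ones are evaluated at single shifts and are never summarized.

#### 3.2.4 Reading off the embedding

**Lemma 3.7.** *Let $\delta\le\kappa^{-1}$. From a $\delta$-summary of $\mathcal F_t$ we can compute, in time $\tilde O(r)$, the eigenvalues $\lambda_1(A_t),\ldots,\lambda_{r+1}(A_t)$ within $\varepsilon/4$. We can also compute $\Gamma_k(t)$ within $\varepsilon$ for every $k\le r$ with $\lambda_k(A_t)-\lambda_{k+1}(A_t)\ge\varepsilon$.*

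*Proof.* Put $d=2n\eta$ and $\lambda_k=\lambda_k(A_t)$. If $|\lambda_k-\theta|\ge d$, the corresponding summand in (3.3) is within $1/(2\pi n)$ of the indicator of $\lambda_k>\theta$. Thus
$$\lambda_k\le\theta-d\ \Rightarrow\ \nu(\theta)\le k-1+\frac1{2\pi},\qquad \lambda_k\ge\theta+d\ \Rightarrow\ \nu(\theta)\ge k-\frac1{2\pi}.$$
Set $\hat\lambda_k=\xi_{8k-4}$. Comparison with (3.4) gives $|\hat\lambda_k-\lambda_k|\le d+\eta\le\varepsilon/4$, and also $\xi_J<\lambda_{r+1}+d$.

Suppose $\lambda_k-\lambda_{k+1}\ge\varepsilon$. Then $\mu=(\hat\lambda_k+\hat\lambda_{k+1})/2$ lies between these eigenvalues, at distance at least $\varepsilon/4$ from both. In particular $\mu\in D$. Since $S(z)=G_t^\top(zI-A_t)^{-1}G_t$,
$$-\frac1\pi\int_\mu^{2n}\operatorname{Im}S(\theta+\mathrm i\eta)\,d\theta=G_t^\top f(A_t)G_t,$$
where
$$f(\lambda)=\frac1\pi\Big(\arctan\frac{2n-\lambda}\eta-\arctan\frac{\mu-\lambda}\eta\Big).$$
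On the spectrum, $f$ differs from the indicator of $\lambda>\mu$ by at most $\frac\eta\pi(\frac1n+\frac4\varepsilon)\le2\eta/\varepsilon$. So the integral is within $2n^2\eta/\varepsilon\le\varepsilon/8$ of $\Gamma_k(t)$. Integrating the interpolant instead adds an error of at most $4n\delta\le4\eta\le\varepsilon/4$, which leaves room for rounding.

The matrices have order $q+2$. We integrate once over each mesh interval and form cumulative sums. Each $k$ then needs only one further partial interval. ∎

#### 3.2.5 Sliding the window

It remains to check that Proposition 3.6 applies to the systems (3.2). They are structured, because the leading block is a product of two Toeplitz matrices, and $Y$ consists of at most two Toeplitz blocks and $q$ further columns. Their order is at most $16N$ and their norm is at most $11N^2$. The same holds for the intermediate systems below.

**Lemma 3.8.** *Let $a\le a'$, $s'\ge0$ and $a'+s'\le a+s$. Given $x_{a+1},\ldots,x_{a'}$, the system $\mathcal S(a',s')$ arises from $\mathcal S(a,s)$ by five structured moves, and (3.5) holds.*

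*Proof.* The hypotheses give $\mathcal P(a',s')\subseteq\mathcal P(a,s)$ and
$$T^+(a,s)\subseteq T^+(a',s')\subseteq T^-(a',s')\subseteq T^-(a,s).\tag{3.6}$$
Since the block indexed by the ports is zero, applying (M4) to a set of ports changes only the leading block. It adds or subtracts the outer products of the corresponding columns of $Y$. We proceed as follows.

1. Apply (M4) with $\tau=-\sigma$ to the ports in $T^\sigma(a,s)\setminus T^+(a,s)$. The sum in the leading block now runs over $T^+(a,s)$, where $y_j^a=y_j^{a'}$.
2. Replace $y_j^a$ by $y_j^{a'}$ in $Y$. Entry $i$ changes only if $j-i>a$. Since $j\le a+s+1$, this forces $i\le s$. So this is a move (M1), in which $\Delta$ consists of one Toeplitz block and its transpose.
3. Apply (M4) with $\tau=\sigma$ to the ports in $T^\sigma(a',s')\setminus T^+(a,s)$.
4. Delete the ports in $\mathcal P(a,s)\setminus\mathcal P(a',s')$.
5. Move the lags $s'<i\le\min(s,W-1)$ into the interior.

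By (3.6), the sets in steps 1 and 3 are contained in $\mathcal P(a,s)$. The result is $\mathcal S(a',s')$.

As in step 2, the vectors $y_j^a$ and $y_j^{a'}$ agree on $E$ for all $j\le a+s$. Hence $M'_{EE}-M_{EE}$ is the sum of the outer products of their restrictions to $E$. The sum runs over $T^+(a',s')\setminus T^+(a,s)$ if $\sigma=+1$, and over $T^-(a,s)\setminus T^-(a',s')$ if $\sigma=-1$. In both cases it is positive semidefinite. ∎

We can now prove the main result.

**Theorem 3.9.** *Under Assumption 1, Algorithm 1 is deterministic, uses $\tilde O(rN)$ space and initialization time, and performs*
$$r\cdot\big((q+1)\log(N/\varepsilon)\big)^{O(1)}$$
*bit operations per sample in the worst case. For every stream and every $t\ge1$, before $x_{t+1}$ arrives, it returns:*

1. *numbers $\hat\lambda_1,\ldots,\hat\lambda_{r+1}$ with $|\hat\lambda_k-\lambda_k(A_t)|\le\varepsilon$;*
2. *matrices $\hat\Gamma_k$ with $\|\hat\Gamma_k-G_t^\top\Pi_k(t)G_t\|\le\varepsilon$, for every $k\le r$ such that $\lambda_k(A_t)-\lambda_{k+1}(A_t)\ge\varepsilon$.*

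*Proof.* *Schedule.* At level $\ell$ the horizon exceeds $W$, so the interior is empty. Then $S\equiv M$ and $\phi\equiv0$, and all markers can be set to $-2n$. Lemma 2.1 gives a $2^{-p}$-summary in time $\tilde O(N)$.

A task at level $l<\ell$ uses a summary that was completed by step $a^*+2^{l+1}\le a$. Since $a+3\cdot2^l\le a^*+3\cdot2^{l+1}$, Lemma 3.8 and Proposition 3.6 apply. They also apply to the passage from $\mathcal S(t-1,3)$ through $\mathcal S(t,0)$ to $\mathcal F_t$.

Every task needed for an output at a time $t\ge1$ has $a>-3\cdot2^\ell$. We initialize by running the schedule on zero samples from that time onward, skipping tasks whose input is unavailable.

*Cost.* A task at level $l$ takes time $\tilde O(r2^l)$ and is spread over $2^l$ steps. Each of the $\ell+1$ levels therefore costs $\tilde O(r)$ per step, as does the output. We keep $O(1)$ summaries per level and the last $O(N)$ samples. Time indices are stored relative to the current step, with a clock modulo $2^\ell$, so no cost grows with $t$.

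*Accuracy.* Every summary descends from a freshly built one through at most $\ell+1\le\Lambda$ applications of Proposition 3.6. Its markers therefore have $O(\Lambda^2)$ bits, and its error is at most
$$\kappa^{c\Lambda}2^{-p}=2^{c\Lambda^2-\Lambda^3}\le\kappa^{-c-1}.$$
This justifies each application by induction. Lemma 3.7 then gives the output. ∎

The gap condition in part 2 is mild. A gap $\gamma<\varepsilon$ is handled by running the algorithm with accuracy $\gamma$, which changes only the argument of the logarithm.

**Remark (changing dimension).** The segment length may be a sequence $W_t>r$ revealed online, with $|W_{t+1}-W_t|\le1$ and $W_t+L-1\le N$. Probes are then fixed sequences, truncated to the current length. Give $\mathcal S(a,s)$ the lags $0\le i<W_a+s$ and the interior $s<i<W_a-s$. Under the hypotheses of Lemma 3.8 the set of lags shrinks and the interior grows, so steps 4 and 5 can make both changes. The boundary still has size $O(s+q)$, and the proof goes through after enlarging $n$ by a constant factor.

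## 4 Applications

We first describe what Theorem 3.9 provides for SSA, and then consider rows that are not specified in advance.

### 4.1 Online singular spectrum analysis

Take $\sigma=+1$ and the single probe $g_1=e_0$, and write $\Pi=\Pi_k(t)$. The $3\times3$ matrix $\Gamma_k(t)$ yields the following quantities.

**Smoothing.** SSA truncates the singular value decomposition of the trajectory matrix and averages the entries that correspond to each sample. Only one entry corresponds to $x_t$, so its reconstruction at rank $k$ is $e_0^\top\Pi y_t$.

**Forecasting.** If $e_0^\top\Pi e_0<1$, the value of $x_{t+1}$ that brings $y_{t+1}$ closest to the signal subspace is
$$\frac{e_0^\top\Pi\,y_{t+1}^t}{1-e_0^\top\Pi e_0}.$$
This is the SSA linear recurrence [12] applied to the observed samples. Both the numerator and the denominator are obtained within $\varepsilon$.

**Change detection.** The squared distance from the newest segment to the subspace is $\|y_t\|^2-y_t^\top\Pi y_t$. The first term is a running sum.

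These quantities are available for all admissible $k\le r$ at once. The rank can therefore be chosen afresh after each sample, for example by the eigenvalue ratio criterion of [6]. Processing all windows of a series of length $T\ge N$ takes time $\tilde O(rT)$ in total.

### 4.2 Rows chosen at query time

A *row query* at time $t$ specifies an index $i$ and asks for the output of Theorem 3.9 with $e_i$ appended to $G_t$.

**Theorem 4.1.** *For every $1\le s\le N$, there is a deterministic data structure with initialization time $\tilde O(rN)$ that takes worst-case time $\tilde O(rN/s)$ per sample and $\tilde O(rs)$ per row query.*

*Proof.* For each multiple $a$ of $s$, do the following during steps $a+1,\ldots,a+s$. Append all $W$ coordinate vectors to the matrix $Y$ of $\mathcal S(a,2N)$. They form one Toeplitz block, so the system remains structured, and its order and norm remain at most $n$. Its interior is empty, so it can be summarized directly. Pass to horizon $2s$ using Lemma 3.8 and Proposition 3.6.

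Next, split the coordinate ports into two halves, and compute a summary for each half by deleting the other. Repeat until each group has at most $s$ ports. At each depth the boundaries have total size $\tilde O(N)$, so the whole task takes time $\tilde O(rN)$. The task for $a=-s$ is the initialization.

To answer a query at a time $t\in(a+s,a+2s]$, take the summary whose group contains $i$. Delete the other coordinate ports and pass to the final system at time $t$. This is one application of Proposition 3.6 with a boundary of size $O(s+q)$. Every summary descends from a fresh one through $O(\log N)$ conversions, so the error analysis of Theorem 3.9 still applies. ∎

The choice $s\approx\sqrt N$ balances the two costs. To show that this is optimal, we use the *online matrix-vector* (OMv) conjecture [13]. In the OMv problem, an $m\times m$ Boolean matrix is followed by $m$ Boolean vectors, and each product must be returned before the next vector arrives. The conjecture states that no algorithm with error probability at most $1/3$ solves this in total time $O(m^{3-\gamma})$, for any constant $\gamma>0$.

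**Theorem 4.2.** *Assume the OMv conjecture, and let $\sigma=+1$ and $W=L$. There is a constant $C$ such that, for every $\gamma>0$, no data structure returns requested entries $(\Pi_1(t))_{ii}$ within $N^{-C}$ using initialization time $O(N^{3/2-\gamma})$ and amortized time $O(N^{1/2-\gamma})$ per sample and per query. This holds even for randomized data structures, for samples with $O(\log N)$ bits, and under the promise that $\lambda_2(A_t)\le\lambda_1(A_t)/N$ at every query.*

The proof is in Appendix A.3. Thus, even with a very large eigenvalue gap, following a fixed row of the embedding costs polylogarithmic time, while access to arbitrary rows costs $N^{1/2\pm o(1)}$.

## 5 Discussion

For sliding windows, the dimension-independent update cost sought in [6] is attainable up to polylogarithmic factors. This holds at high precision, at either end of the spectrum, and without spectral decay. The method does not require the subspace to move slowly. It uses only advance knowledge of where the matrix will change, together with a monotonicity property that limits the number of relevant poles.

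These are complexity results. We have not optimized the exponent of the logarithm, and we do not expect the algorithm as written to compete with FFT-based iteration at ordinary window lengths. The working precision of $\Lambda^3$ bits comes from allowing a polynomial loss at every level, and it would be useful to know whether $O(\Lambda)$ bits suffice.

Two further questions remain. Our cost grows with the index of the eigenvalue, so we obtain no improvement in the middle of the spectrum. Also, Theorem 4.2 uses inverse-polynomial accuracy, and leaves open the cost of row queries at low accuracy.

## Appendix A Deferred proofs

### A.1 Proof of Lemma 2.2

By (2.1), the matrix $\nabla\tilde X=PQ^\top$ is within $2\delta$ of $\nabla X$, which has rank at most $\beta_0$. Its best approximation of rank $\beta_0$ therefore has error at most $2\delta$.

Orthogonalize the columns of $P$ and of $Q$ in exact rational arithmetic, postponing normalization. This takes nearly linear time and reduces the approximation problem to a matrix of order at most $\beta$. A singular value decomposition of that small matrix, with any prescribed backward error, takes time polynomial in $\beta$ and the number of bits; Jacobi's method suffices [9].

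Truncate this decomposition, absorb the singular values into one factor, and round both factors. With sufficient working precision, this gives a generator with the stated length and bit size whose product is within $3\delta$ of $\nabla\tilde X$. It is then within $5\delta$ of $\nabla X$, and (2.1) completes the proof. ∎

### A.2 Proof of Lemma 2.3

Let $\gamma=2^{-b}$, and define
$$X_j=X+\mathrm i(2^j-1)\gamma I,\qquad R_j=\mathrm i2^{j-1}\gamma X_j^{-1}.$$
Since $\operatorname{Im}X_j\succeq2^j\gamma I$, we have $\|R_j\|\le1/2$. By Lemma 2.1, $R_j$ has displacement rank at most $\beta+3$. From $X_{j-1}=X_j(I-R_j)$ we obtain
$$R_{j-1}=\frac12\sum_{l\ge1}R_j^l,\qquad \operatorname{tr}\log X_{j-1}=\operatorname{tr}\log X_j-\sum_{l\ge1}\frac{\operatorname{tr}R_j^l}{l}.\tag{A.1}$$
No multiple of $2\pi\mathrm i$ appears, because the eigenvalues of both $X_j$ and $X_{j-1}$ lie in the open upper half-plane.

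Choose $j_0=O(b+\log(m\beta))$ with $2^{j_0}\gamma\ge2\|X-\mathrm i\gamma I\|$. Then
$$X_{j_0}=\mathrm i2^{j_0}\gamma(I-R_*),\qquad R_*=\frac{\mathrm i(X-\mathrm i\gamma I)}{2^{j_0}\gamma},\qquad \|R_*\|\le\frac12.$$
So $R_{j_0}=\frac12(I-R_*)^{-1}$ and $\operatorname{tr}\log X_{j_0}$ are given by geometrically convergent series in the known matrix $R_*$.

Apply (A.1) for $j=j_0,\ldots,1$. Truncate every series after $b'$ terms, and compress each new approximation to length $\beta+3$ by Lemma 2.2. If $\|\tilde R_j-R_j\|\le e_j\le1/4$, then $\|\tilde R_j^l-R_j^l\|\le l(3/4)^{l-1}e_j$. We may therefore take
$$e_{j_0}=5m2^{-b'},\qquad e_{j-1}=5m(8e_j+2^{-b'}).$$
The error in the logarithm grows by $O(me_j)$ at each step. Since $e_j\le(45m)^{j_0+1}2^{-b'}$, a choice $b'=O(b+(j_0+1)\log2m)$ gives both $X^{-1}=2R_0/(\mathrm i\gamma)$ and $\operatorname{tr}\log X$ to the required accuracy.

Within a step, compute the powers exactly as $\tilde R_j\cdot\tilde R_j^{\,l-1}$, using (2.2). Their generator lengths and bit lengths grow linearly in $l\le b'$. There are $O(j_0b')$ products, so the total time is nearly linear. ∎

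### A.3 Proof of Theorem 4.2

Let $K\in\{0,1\}^{m\times m}$ be the OMv matrix, and take $W=L=3m^2$. Feed $N$ samples equal to $1/2$, and renumber time so that the last of them has index $0$. The later samples are $x_j=(1+\delta w_j)/2$, where the $w_j$ are integers and $\delta$ is a sufficiently small power of two with $1/\delta=m^{O(1)}$. Put $w_j=0$ for $j\le0$, and define
$$c_j=\sum_{i\le j}w_i,\qquad \omega_j=(w_j,\ldots,w_{j-W+1})^\top,\qquad b^{(t)}=\sum_{j\le t}c_j\omega_j.$$

*Encoding the products.* First feed $w_1=\cdots=w_m=0$, followed by $w_{km+l}=K_{kl}$ for $1\le k,l\le m$. When a vector $v\in\{0,1\}^m$ arrives at time $t$, choose the next $m$ values so that $c_{t+l}=v_l$. Then $|w_j|\le m^2$ throughout, and the stream ends at time $2m^2+m\le W$.

For $0\le k\le m$, the index $i_k=t-km$ lies in $[0,W)$, and
$$b^{(t+m)}_{i_k}-b^{(t)}_{i_k}=\sum_{l=1}^mv_lw_{km+l}=\begin{cases}(Kv)_k,&k\ge1,\\0,&k=0.\end{cases}$$
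It therefore suffices to recover the integers $b_{i_k}-b_{i_0}$ at times $t$ and $t+m$.

*Recovering differences.* Fix a time $t$, and let $O^*(\cdot)$ hide factors polynomial in $m$ and independent of $\delta$. No nonzero $\omega_j$ has left the window, so
$$4A_t=L\mathbf 1\mathbf 1^\top+\delta(\mathbf 1a^\top+a\mathbf 1^\top)+\delta^2\Omega,\qquad a=\sum_{j\le t}\omega_j,\quad \Omega=\sum_{j\le t}\omega_j\omega_j^\top.$$
Since $\mathbf 1^\top\omega_j=c_j$, we have $\Omega\mathbf 1=b^{(t)}$. The values $a_i=c_{t-i}$ and $\mathbf 1^\top a=\sum_{j\le t}c_j$ are available from running sums.

Weyl's inequality gives the promised gap when $\delta$ is small enough. Let $(\lambda,u)$ be the leading eigenpair of $4A_t$, with $\|u\|=1$ and $\mathbf 1^\top u>0$. The Davis–Kahan theorem [8] gives $u=\mathbf 1/\sqrt W+O^*(\delta)$, so all entries of $u$ are positive. Because $u$ is a unit vector, it follows that
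$$\mathbf 1^\top u=\sqrt W+O^*(\delta^2),\qquad \lambda=LW+2\delta\,\mathbf 1^\top a+O^*(\delta^2).$$
Subtract rows $i$ and $i'$ of $4A_tu=\lambda u$. Using $u_i-u_{i'}=O^*(\delta)$, we get
$$(LW+2\delta\,\mathbf 1^\top a)(u_i-u_{i'})=\delta\sqrt W\,(a_i-a_{i'})+\frac{\delta^2}{\sqrt W}\big(b^{(t)}_i-b^{(t)}_{i'}\big)+O^*(\delta^3).$$
Choose $C$ so that $N^{-C}\le\delta^3$. A query returns $u_i^2$ within $\delta^3$, and hence $u_i$ within $O^*(\delta^3)$. Two queries thus determine $b^{(t)}_i-b^{(t)}_{i'}$ within $O^*(\delta)$. This is less than $1/2$ for a suitable $\delta$, so rounding recovers the integer.

*Cost.* The reduction uses $O(m^2)$ samples and queries, with polylogarithmic additional work for each. For a randomized data structure, run $O(\log m)$ independent copies and take medians; the operations issued do not depend on earlier answers. Since $N=6m^2-1$, the assumed bounds would solve OMv in time $(m^{3-2\gamma}+m^2)\,\mathrm{polylog}(m)$, contradicting the conjecture. ∎
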